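# Sharp expansions of every order for weighted Karcher means of diffusion tensors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel smoothing of diffusion tensors amounts to taking Euclidean, log-Euclidean or affine-invariant means of positive definite matrices. Carmichael, Chen, Paul and Peng expanded the logarithms of these means to second order, for uniformly small perturbations of a target that is isotropic or has distinct eigenvalues. We give expansions of every order around every target, assuming only finite moments. The remainder is majorized by a vector built from the remainders of the scalar series for $\log(1+x)$ at the eigenvalues of the relative perturbation. No constant depends on the dimension, the eigenvalue gaps or the condition number. At even orders, the bound is attained for every target and every admissible distribution of these eigenvalues. At odd orders, it is attained in a limit of ill-conditioned targets for every nonrandom spectrum, and for every admissible distribution in the log-Euclidean case. The main step is an integral representation of the logarithm of the affine-invariant mean, whose density is majorized by tail probabilities of the data. For homogeneous fields with Rician noise and truncated regression estimates as input, we deduce the bias of each smoother up to a fourth order error, uniformly in the kernel weights. The Euclidean smoother has the smallest second order bias under linear regression, but need not under nonlinear regression.

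**AMS 2000 subject classifications:** Primary 62G08; secondary 15A42, 47A64.

**Keywords and phrases:** Tensor space, Karcher mean, perturbation analysis, majorization, accretive matrix.

## 1. Introduction

Diffusion tensor imaging describes the motion of water at each voxel by a $3\times3$ positive definite matrix. The estimated matrices are noisy, so each is often replaced by a weighted mean of its neighbors. This mean depends on the metric placed on the space of tensors. The usual choices are the Euclidean metric and two "geometric" metrics, the log-Euclidean and the affine-invariant. Comparing the resulting smoothers requires knowing how each mean responds to perturbations of a target tensor. The affine-invariant mean is the hardest to analyze, because it is defined only implicitly.

The closest earlier work is that of Carmichael et al. (2013, Theorems 4.1–4.3 and Propositions 8.1–8.3). They expanded the logarithms of all three means to second order, with remainder $O(t^3)$ as $t\to0$. Their target is isotropic or has distinct eigenvalues, which excludes the cylindrically symmetric tensors used to model fibers. Every perturbation must be smaller than $t$ times the smallest eigenvalue and, in the anisotropic case, $t$ times the smallest gap between eigenvalues.

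Other expansions are also local. Arsigny et al. (2005) compared the geometric means near the identity, and Huang et al. (2026) computed the cubic term of their difference for triangular matrices. Pennec (2019) gave higher order expansions of Karcher means on general manifolds as the diameter of the data tends to zero.

Several global results are relevant. Hiai and Lim (2017) proved a log-majorization for the eigenvalues of the affine-invariant mean, which may be viewed as a remainder bound of order zero at the identity. Pálfia (2020) constructed analytic continuations of operator means of probability measures, and the recent preprint arXiv:2612.43660 represents such means of finitely many operators by noncommutative probability measures. For the logarithm of a single matrix there is an exact "layer cake" formula (Cheng and Liu, 2025; Liu et al., 2025), related to the entropy formula of Frenkel (2023). We are not aware of sharp remainder bounds of positive order for the logarithm of the affine-invariant mean.

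In this paper we prove such bounds at every order, for an arbitrary target and for perturbations that need not be small or bounded. We first show that the logarithm of the affine-invariant mean has a layer cake representation. Its density is not explicit, but it is majorized by the tail probabilities of the eigenvalues of the relative perturbation. Integrating this majorization bounds all the Taylor remainders at once. At even orders the worst case is that of commuting tensors. At odd orders an ill-conditioned target can add the contributions of positive and negative eigenvalues, which costs a factor of two in operator norm. We also obtain the exact condition for convergence of the perturbation series, and two-sided bounds on the difference between the Euclidean and affine-invariant means.

The proof combines three existing ideas. The first is the inequality of Zhao et al. (2020) for the phases of the geometric mean of two complex matrices. The second, due to Lawson and Lim (2011), is to pass from two matrices to many by the law of large numbers of Sturm (2003). The third is to represent the logarithm of a matrix Herglotz function by a bounded density, as in the theory of the spectral shift operator (Carey, 1976; Gesztesy et al., 1999).

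Section 2 fixes notation. Section 3 states the results and applies them to tensor smoothing, and Section 4 discusses their scope. Proofs are collected in the Appendix.

## 2. Weighted means in tensor space

Let $\mathcal P_N$ be the set of real $N\times N$ positive definite matrices. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $X\le Y$ when $Y-X$ is positive semidefinite.

Let $D=D(\omega)\in\mathcal P_N$ be a random tensor on a probability space $(\Omega,\mathbb P_\Omega)$. In kernel smoothing, $\Omega$ is a neighborhood of voxels and $\mathbb P_\Omega$ gives the weights. Throughout, we assume
$$
\mathbb E_\Omega\|\log D\|^2<\infty, \tag{1}
$$
and also $\mathbb E_\Omega\|D\|<\infty$ when the Euclidean mean is considered. The three means are
$$
\bar D_E=\mathbb E_\Omega D,\qquad \bar D_{LE}=\exp(\mathbb E_\Omega\log D),\qquad \bar D_{Aff}=\arg\min_{X\in\mathcal P_N}\mathbb E_\Omega\, d^2(X,D),
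$$
where $d(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$.

Fix any target $D^0\in\mathcal P_N$, and put
$$
\Delta=D-D^0,\qquad \xi=(D^0)^{-1/2}\Delta(D^0)^{-1/2},\qquad \bar\xi=\mathbb E_\Omega\xi .
$$
We call $\xi$ the *relative perturbation*, and denote its eigenvalues by $x_1\ge\dots\ge x_N>-1$. The Euclidean mean depends on $\xi$ only through $\bar\xi$. **In statements about the Euclidean mean, the $x_j$ therefore denote the nonrandom eigenvalues of $\bar\xi$.**

For $M\in\{E,LE,Aff\}$ and $0\le z\le1$, let $\bar D_M(z)$ be the corresponding mean of $D^0+z\Delta$, and define
$$
F_M(z)=\log\bar D_M(z)-\log D^0 .
$$
Expanding $\log \bar D_M$ around the target means expanding $F_M$ at $z=0$ and evaluating at $z=1$.

For a Hermitian matrix $X$ with eigenvalues $\lambda_1(X)\ge\dots\ge\lambda_N(X)$ and a nonincreasing vector $a$, we write $X\prec a$ if
$$
\sum_{j\le m}\lambda_j(X)\le\sum_{j\le m}a_j\quad(1\le m\le N),\qquad\text{with equality for }m=N .
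$$
The same notation is used between nonincreasing vectors. By Ky Fan's maximum principle, this relation is preserved by sums, limits and integration against positive measures. It implies $a_NI\le X\le a_1I$ and $-X\prec(-a_{N+1-j})_j$. It also implies $|||X|||\le|||\operatorname{diag}(a)|||$ for every unitarily invariant norm $|||\cdot|||$.

## 3. Comparison of means under the three geometries

### 3.1. Exact representation of Karcher means

Define the signed tail probabilities
$$
h_j(s)=\mathbb P_\Omega(x_j>s)-\mathbf 1(s<0),\qquad j=1,\dots,N .
$$

**Theorem 3.1.** *Assume (1), and let $D^0\in\mathcal P_N$ and $M\in\{E,LE,Aff\}$. There is a measurable function $\Xi_M$ on $(-1,\infty)$, with real symmetric values, such that*
$$
F_M(z)=\int_{-1}^\infty\frac{z}{1+zs}\,\Xi_M(s)\,ds,\qquad 0\le z\le1, \tag{2}
$$
*and, for almost every $s$,*
$$
\Xi_M(s)\prec\big(h_1(s),\dots,h_N(s)\big). \tag{3}
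$$

For a nonrandom tensor, the density is
$$
\Xi(s)=\{\Delta-sD^0>0\}-\mathbf 1(s<0)I, \tag{4}
$$
where $\{X>0\}$ is the projection on the positive spectral subspace of $X$. Formula (2) is then the identity of Liu et al. (2025, Proposition 4.1), from which the cases $M=E$ and $M=LE$ follow directly. The new case is $M=Aff$.

### 3.2. Expansions with sharp remainders

The scalar remainder of order $k$ is
$$
\rho_k(x)=\log(1+x)-\sum_{m=1}^k\frac{(-1)^{m-1}x^m}{m}=\int_0^x\frac{(-s)^k}{1+s}\,ds,\qquad x>-1 .
$$
The following is our main result.

**Theorem 3.2.** *Let $D^0\in\mathcal P_N$, $M\in\{E,LE,Aff\}$ and $k\ge1$. Assume (1) and $\mathbb E_\Omega\|\xi\|^k<\infty$. There are symmetric matrices $C_m^M$ such that $F_M(z)=\sum_{m=1}^kz^mC_m^M+o(z^k)$ as $z\downarrow0$. Define $R_k^M$ by*
$$
\log\bar D_M-\log D^0=C_1^M+\dots+C_k^M+R_k^M .
$$

(a) *If $k$ is even, then*
$$
R_k^M\prec\big(\mathbb E_\Omega\,\rho_k(x_j)\big)_{j=1}^N . \tag{5}
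$$

(b) *If $k$ is odd, then $R_k^M\le0$ and*
$$
-R_k^M\prec\Big(\mathbb E_\Omega|\rho_k(x_j\vee0)|+\mathbb E_\Omega|\rho_k(x_{N+1-j}\wedge0)|\Big)_{j=1}^N . \tag{6}
$$

(c) *For every unitarily invariant norm,*
$$
|||R_k^M|||\le c_k\,\mathbb E_\Omega|||\rho_k(\xi)|||, \tag{7}
$$
*where $c_k=1$ for even $k$ and $c_k=2$ for odd $k$.*

Call a distribution of $(x_1,\dots,x_N)$ *admissible* if $\mathbb E_\Omega|x_j|^k$ and $\mathbb E_\Omega\log^2(1+x_j)$ are finite for all $j$. These are exactly the hypotheses of Theorem 3.2.

**Theorem 3.3.**

(a) *Let $k$ be even. For every target and every admissible distribution, there is a relative perturbation whose eigenvalues have that distribution and for which the eigenvalues of $R_k^M$ equal the right side of (5), for each of the three means.*

(b) *Let $k$ be odd. For every admissible distribution, there are a relative perturbation whose eigenvalues have that distribution and targets $D^0_\epsilon$ such that the eigenvalues of $-R_k^{LE}$ tend to the right side of (6) as $\epsilon\downarrow0$. If the distribution is a point mass, this holds for all three means.*

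*In particular, for each mean and each $N\ge2$, the constants $c_k$ are best possible for the operator norm.*

We next identify the coefficients. For $u>0$, put $W_u=(D^0)^{1/2}(D^0+uI)^{-1}$ and $T_u=D^0(D^0+uI)^{-1}$. For symmetric $X$, define
$$
\Phi_m(X)=\int_0^\infty W_u\,X(T_uX)^{m-1}\,W_u\,du .
$$
Up to sign, these are the terms in the classical resolvent expansion of the logarithm. Since $\int_0^\infty W_u^2\,du=I$ and $0\le T_u\le I$, the map $\Phi_1$ preserves order, and
$$
\|\Phi_m(X)\|\le\|X\|^m,\qquad 0\le\Phi_2(X)\le\Phi_1(X^2). \tag{8}
$$
If $X$ commutes with $D^0$, then $\Phi_m(X)=X^m/m$.

**Proposition 3.1.** *Under the conditions of Theorem 3.2, for $m\le k$,*
$$
C_m^E=(-1)^{m-1}\Phi_m(\bar\xi),\qquad C_m^{LE}=(-1)^{m-1}\mathbb E_\Omega\Phi_m(\xi).
$$
*For the affine-invariant mean, define recursively $K_0=I$, $Y_m=K_m+K_{m-1}\xi$ and*
$$
K_m=-K_{m-1}\bar\xi+\sum_{l=2}^m\frac{(-1)^l}{l}\sum_{\substack{m_1+\dots+m_l=m\\ m_i\ge1}}\mathbb E_\Omega(Y_{m_1}\cdots Y_{m_l}). \tag{9}
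$$
*Then $C_m^{Aff}$ is the coefficient of $z^m$ in the formal series $\sum_{l\ge1}(-1)^{l-1}\Phi_l\big((\sum_{n=0}^k z^nK_n)^{-1}-I\big)$. In particular, $C_1^{Aff}=\Phi_1(\bar\xi)$ and, if $k\ge2$,*
$$
C_2^{Aff}=-\Phi_2(\bar\xi)-\tfrac12\Phi_1(V),\qquad V=\mathbb E_\Omega\big[(\xi-\bar\xi)^2\big].
$$

For bounded perturbations the estimates take a simple form.

**Corollary 3.1.**

(a) *Suppose that $\|\xi\|\le t<1$ almost surely. For each of the three means and all $k\ge1$,*
$$
\begin{aligned}
\rho_k(-t)I\le\ &R_k^M\le\rho_k(t)I &&(k\text{ even}),\\
\big(\rho_k(-t)+\rho_k(t)\big)I\le\ &R_k^M\le0&&(k\text{ odd}).
\end{aligned}
$$
*Moreover,*
$$
\|R_k^M\|\le\frac{t^{k-1}}{1-t}\,\|\mathbb E_\Omega\xi^2\|,\qquad \frac{-C_2^M}{1+t}\le-R_1^M\le\frac{-C_2^M}{1-t}. \tag{10}
$$

(b) *Suppose that (1) holds and all moments of $\xi$ are finite. For either geometric mean, $\sum_mC_m^M$ converges if and only if $\|\xi\|\le1$ almost surely. Its sum is then $\log\bar D_M-\log D^0$.*

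Condition (18) of Carmichael et al. (2013) implies $\|\xi\|\le t$. By uniqueness of Taylor coefficients, their Theorems 4.1–4.3 follow from the case $k=2$ of part (a). The remainder has operator norm at most $t^3/\{3(1-t)\}$, whatever the target.

The same method makes their Proposition 8.3(a) two-sided and nonasymptotic.

**Corollary 3.2.** *Suppose that $aD^0\le D\le bD^0$ almost surely, where $0<a\le1\le b$. Put $\mathcal V=\mathbb E_\Omega[(D-\bar D_E)(D^0)^{-1}(D-\bar D_E)]$. Then*
$$
\frac{\mathcal V}{2b}\le\bar D_E-\bar D_{Aff}\le\frac{\mathcal V}{2a}.
$$

For $N=1$ this is the inequality of Cartwright and Field (1978). Scalar versions of the integral representation used in its proof appear in Qi et al. (2014).

### 3.3. Bias of the smoothers

We now take $N=3$ and consider the homogeneous setting called Case 1 in Carmichael et al. (2013). The neighborhood $\Omega$ is finite, with nonrandom weights $p_\omega$, and $r_\Omega=\sum_\omega p_\omega^2$. Every voxel has true tensor $D^0$. For each direction $\mathbf q$ in a fixed finite list, we observe the Rician signal
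$$
\hat S_{\mathbf q}(\omega)=\|(S_{\mathbf q},0)+\sigma\varepsilon_{\mathbf q}(\omega)\|,\qquad S_{\mathbf q}=S_0\exp(-\mathbf q^TD^0\mathbf q).
$$
Here $S_0$ is known, the $\varepsilon_{\mathbf q}(\omega)$ are independent $N(0,I_2)$ vectors, and the matrices $\mathbf q\mathbf q^T$ span the symmetric matrices. We write $\mathbb E$ for expectation over the noise.

At each voxel the tensor is estimated by least squares, applied either to the logarithms of the signals (*linear regression*) or to the signals themselves (*nonlinear regression*). An estimate need not be positive definite, so we truncate. Fix $0<\kappa<1$. Let $D(\omega)$ be the estimate if it exists, is unique and has eigenvalues in $[\kappa,1/\kappa]$, and let $D(\omega)=I$ otherwise.

Write $D^0+\sigma D_1+\sigma^2D_2+\cdots$ for the expansion of the estimate at one voxel, and put
$$
\eta=(D^0)^{-1/2}D_1(D^0)^{-1/2},\qquad\beta=(D^0)^{-1/2}\,\mathbb E(D_2)\,(D^0)^{-1/2}.
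$$

**Corollary 3.3.** *Let $\mathcal K$ be a compact set of tensors with eigenvalues in $(\kappa,1/\kappa)$. For either estimator, as $\sigma\to0$,*
$$
\mathbb E\log\bar D_M-\log D^0=\sigma^2\mathcal B_M+O(\sigma^4),\qquad \mathcal B_M=\Phi_1(\beta)-Q_M,
$$
*uniformly in $D^0\in\mathcal K$, in $\Omega$ and in the weights, where*
$$
Q_E=r_\Omega\,\mathbb E\Phi_2(\eta),\qquad Q_{LE}=\mathbb E\Phi_2(\eta),\qquad Q_{Aff}=Q_E+\frac{1-r_\Omega}{2}\,\Phi_1(\mathbb E\eta^2).
$$

Corollaries 4.1 and 4.2 of Carmichael et al. (2013) concern the expectation of the leading terms, under a restriction on the growth of $|\Omega|$. Corollary 3.3 concerns the bias itself, and allows repeated eigenvalues and neighborhoods of any size.

For linear regression $\beta=0$, by Proposition 2.1 of that paper. Since $0\le Q_E\le Q_{LE}$ and $Q_E\le Q_{Aff}$, the Euclidean smoother then has the smallest second order bias, for every tensor and in every unitarily invariant norm. For nonlinear regression, Carmichael et al. proved the Euclidean advantage for isotropic tensors and uniform designs. It does not extend to all tensors.

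**Proposition 3.2.** *Use nonlinear regression with $S_0=1$. Measure each of the six vertex axes of a regular icosahedron twice, the first being $(1,0,0)^T$. Let $D^0=\operatorname{diag}(\lambda,\frac14,\frac14)$ and fix $r_\Omega<1$. Then $\|\mathcal B_{LE}\|/\|\mathcal B_E\|$ and $\|\mathcal B_{Aff}\|/\|\mathcal B_E\|$ tend to zero as $\lambda\to\infty$.*

## 4. Discussion

The accuracy of the expansions is controlled by the spectrum of the relative perturbation alone. In particular, the inverse eigenvalue gaps that occur in expansions based on eigenprojections must cancel, as (8) shows. Nearly equal eigenvalues therefore do not make the log-Euclidean bias large, a possibility raised in Remark 4.2 of Carmichael et al. (2013). The differences among the smoothers at second order are given by the matrices $Q_M$. Whether they favor the Euclidean smoother depends on the bias of the input, as Proposition 3.2 shows.

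Two questions of sharpness remain at odd orders. For the affine-invariant mean, we have shown that (6) is optimal for each nonrandom spectrum, but not for each distribution of the spectrum. We have also not determined the best bound for a prescribed target. On the statistical side, Corollary 3.3 treats homogeneous neighborhoods with nonrandom weights, and does not address data-dependent anisotropic kernels or bandwidth selection.

## 5. Appendix

### 5.1. Phases of accretive matrices

For a complex square matrix $A$, put $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/(2i)$. Call $A$ *accretive* if $\operatorname{Re}A$ is positive definite. Accretive matrices form a convex cone that is closed under inverses and adjoints. Logarithms, powers and arguments are principal unless otherwise stated.

The *phases* $\phi_1(A)\ge\dots\ge\phi_N(A)$ of an accretive matrix are
$$
\phi_j(A)=\arctan\lambda_j\big((\operatorname{Re}A)^{-1/2}(\operatorname{Im}A)(\operatorname{Re}A)^{-1/2}\big)=\max_{\dim \mathcal S=j}\ \min_{0\ne v\in \mathcal S}\arg(v^*Av);
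$$
see Wang et al. (2019). The second equality is the Courant–Fischer principle. It shows that phases are invariant under invertible congruences $A\mapsto T^*AT$, and that the leading $m\times m$ block $A_{[m]}$ satisfies
$$
\phi_j(A_{[m]})\le\phi_j(A),\qquad j\le m. \tag{11}
$$
Since $(A^{-1})^*=A^{-1}A(A^{-1})^*$, the matrices $(A^{-1})^*$ and $A$ have the same phases. Simultaneous diagonalization of $\operatorname{Re}A$ and $\operatorname{Im}A$ shows that $A$ is congruent to $\operatorname{diag}(e^{i\phi_j(A)})$.

Put $\theta(A)=\sum_j\phi_j(A)$. This is a continuous argument of $\det A$, and $\theta(A^*)=-\theta(A)$. If $A$ and $B$ are accretive, then $AB+uI=A(B+uA^{-1})$ is invertible for all $u\ge0$, so $\log(AB)$ is defined. Moreover,
$$
\operatorname{Im}\operatorname{tr}\log(AB)=\theta(A)+\theta(B). \tag{12}
$$
Indeed, both sides are continuous arguments of $\det(AB)$ on a convex set of pairs, and both vanish at $(I,I)$.

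For $0\le\tau\le1$, define $A\#_\tau B=A(A^{-1}B)^\tau$ (Drury, 2015; Raïssouli et al., 2017). This is holomorphic in $(A,B)$ and commutes with congruences. It is accretive, because the standard integral for a fractional power gives
$$
A\#_\tau B=\frac{\sin\pi\tau}{\pi}\int_0^\infty(A^{-1}+uB^{-1})^{-1}u^{\tau-1}\,du,\qquad0<\tau<1 .
$$
The midpoint case of the next lemma is due to Zhao et al. (2020). We include a proof for completeness.

**Lemma 5.1.** *For accretive $A,B$ and $0\le\tau\le1$,*
$$
\phi(A\#_\tau B)\prec(1-\tau)\phi(A)+\tau\phi(B),\qquad \operatorname{Im}\log A\prec\phi(A).
$$

*Proof.* Let $U=A\#_{1/2}B$, so that $UA^{-1}U=B$. After a congruence we may assume that $U=\operatorname{diag}(e^{i\phi_j(U)})$. Taking leading blocks gives
$$
U_{[m]}^{-1}B_{[m]}=(A^{-1})_{[m]}U_{[m]} .
$$
All four factors are accretive. By (12) and then (11),
$$
2\sum_{j\le m}\phi_j(U)=\theta(B_{[m]})+\theta\big(((A^{-1})^*)_{[m]}\big)\le\sum_{j\le m}\phi_j(B)+\sum_{j\le m}\phi_j(A),
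$$
with equality for $m=N$.

Now $(A\#_\tau B)\#_{1/2}(A\#_{\tau'}B)=A\#_{(\tau+\tau')/2}B$. Hence the continuous function $\tau\mapsto\sum_{j\le m}\phi_j(A\#_\tau B)$ is midpoint convex, and so convex. It is affine for $m=N$. This proves the first assertion.

In particular, $\phi(A^\tau)=\phi(I\#_\tau A)\prec\tau\phi(A)$. Since $A^\tau=I+\tau\log A+O(\tau^2)$, we have $\phi_j(A^\tau)/\tau\to\lambda_j(\operatorname{Im}\log A)$ as $\tau\downarrow0$. This proves the second. $\square$

### 5.2. Proof of Theorem 3.1

The space $(\mathcal P_N,d)$ is complete with globally nonpositive curvature, its geodesics are $\tau\mapsto X\#_\tau Y$, and $\|\log X-\log Y\|_F\le d(X,Y)$ (Bhatia, 2007, Chapter 6). We use two results of Sturm (2003, Theorems 4.7 and 6.3) on random points with finite second moments in such a space.

* If $Z_1,Z_2,\dots$ are independent and identically distributed, then the recursive means $\bar Z_1=Z_1$, $\bar Z_n=\bar Z_{n-1}\#_{1/n}Z_n$ converge in probability to the Karcher mean of $Z_1$.
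* The distance between the Karcher means of $Z$ and $Z'$ is at most the expectation of $d(Z,Z')$.

We first treat $M=Aff$. The second result gives
$$
\|F_{Aff}(z)-F_{Aff}(z')\|_F\le\mathbb E_\Omega\Big(\sum_j\log^2\frac{1+zx_j}{1+z'x_j}\Big)^{1/2}.
$$
By (1) and dominated convergence, $F_{Aff}$ is continuous on $[0,1]$. For $w>0$, let $G(w)$ be the affine-invariant mean of $D+wD^0$. By homogeneity,
$$
\log G(w)=\log(1+w)I+\log D^0+F_{Aff}\Big(\frac1{1+w}\Big). \tag{13}
$$

*Step 1: Continuation of the recursive means.* Let $D^{(1)},D^{(2)},\dots$ be independent copies of $D$, with relative eigenvalues $x_j^{(l)}$. On the slit plane $\mathbb S=\mathbb C\setminus(-\infty,0]$, define
$$
A_l(w)=w^{-1/2}D^{(l)}+w^{1/2}D^0 .
$$
This matrix is accretive, since $\operatorname{Re}w^{\pm1/2}>0$. It is congruent to $w^{-1/2}\operatorname{diag}(1+w+x_j^{(l)})$. When $\operatorname{Im}w>0$, the function $x\mapsto\arg(1+w+x)$ is decreasing on $(-1,\infty)$, with values in $(0,\arg w)$. Therefore
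$$
\phi_j(A_l(w))=\arg\big(1+w+x^{(l)}_{N+1-j}\big)-\tfrac12\arg w,\qquad\operatorname{Im}w>0. \tag{14}
$$

Put $\bar A_1=A_1$, $\bar A_n=\bar A_{n-1}\#_{1/n}A_n$ and
$$
L_n(w)=\log\bar A_n(w)+\tfrac12(\log w)I .
$$
These functions are holomorphic on $\mathbb S$. Lemma 5.1 and induction give $\phi(\bar A_n)\prec n^{-1}\sum_{l\le n}\phi(A_l)$. The second part of the lemma then gives $\|\operatorname{Im}L_n\|\le\pi$ on $\mathbb S$, and
$$
\operatorname{Im}L_n(w)\prec\Big(\frac1n\sum_{l\le n}\arg\big(1+w+x^{(l)}_{N+1-j}\big)\Big)_j,\qquad\operatorname{Im}w>0. \tag{15}
$$

*Step 2: Passage to the limit.* For $w>0$, the matrix $\exp L_n(w)=w^{1/2}\bar A_n(w)$ is the recursive mean of the $D^{(l)}+wD^0$. Thus $L_n(w)\to\log G(w)$ in probability. Choose a subsequence along which this holds almost surely for all rational $w>0$. By the strong law of large numbers, the right side of (15) converges almost surely for all $w\in\mathbb Q+i\mathbb Q$ with $\operatorname{Im}w>0$. Fix a realization with both properties.

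For a unit vector $v\in\mathbb C^N$, the holomorphic functions $v^*L_nv$ have imaginary parts bounded by $\pi$. Their derivatives are therefore locally uniformly bounded on $\mathbb S$. Their values at $w=1$ are bounded along the subsequence. By polarization and Montel's theorem, a further subsequence of $L_n$ converges locally uniformly to a holomorphic function $L$. By continuity, $L(w)=\log G(w)$ for all $w>0$, and
$$
\operatorname{Im}L(w)\prec\big(\mathbb E_\Omega\arg(1+w+x_{N+1-j})\big)_j\qquad\text{whenever }\operatorname{Im}w>0 .
$$
The identity theorem gives $L=L^T$, so $\operatorname{Im}L$ is real symmetric.

*Step 3: Boundary values.* Put $H(w)=L(w)-\log(1+w)I-\log D^0$. For $\operatorname{Im}w>0$,
$$
-\frac1\pi\operatorname{Im}H(w)\prec\frac1\pi\Big(\arg(1+w)-\mathbb E_\Omega\arg(1+w+x_j)\Big)_j . \tag{16}
$$
The entries of the left side are bounded harmonic functions. By Fatou's theorem, the limit
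$$
\Xi(s)=-\frac1\pi\lim_{\epsilon\downarrow0}\operatorname{Im}H(-1-s+i\epsilon)
$$
exists for almost every real $s$, and the left side of (16) is the Poisson integral of its boundary values.

If $s\neq0$ and $s$ is not an atom of any $x_j$, the $j$-th entry on the right of (16) tends to $\mathbf 1(s>0)-\mathbb P_\Omega(x_j<s)=h_j(s)$. This proves (3). It also shows that $\Xi=0$ almost everywhere on $(-\infty,-1)$, and that
$$
\|\Xi(s)\|\le\sum_j|h_j(s)|. \tag{17}
$$

Since $\int_{-1}^\infty|h_j(s)|(1+s)^{-1}ds=\mathbb E_\Omega|\log(1+x_j)|<\infty$, the function
$$
\tilde H(w)=\int_{-1}^\infty\frac{\Xi(s)}{1+w+s}\,ds
$$
is holomorphic on $\mathbb S$. The Poisson formula says that $\operatorname{Im}H=\operatorname{Im}\tilde H$ on the upper half-plane, so $H-\tilde H$ is constant. As $w\to+\infty$, both functions tend to zero, by (13) and by dominated convergence respectively. Hence $H=\tilde H$. Setting $z=1/(1+w)$ gives (2) for $0<z<1$, and the endpoints follow by continuity and dominated convergence.

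*Step 4: The other two means.* Apply the above to a nonrandom $D$, for which $L(w)=\log(D+wD^0)$. At $w=-1-s+i\epsilon$, the matrix $D+wD^0=\Delta-sD^0+i\epsilon D^0$ has its spectrum in the upper half-plane. We may therefore compute its logarithm with the cut along the negative imaginary axis. This branch is continuous at invertible Hermitian matrices. For $s\notin\{x_1,\dots,x_N\}$, it follows that $\operatorname{Im}L(w)\to\pi(I-\{\Delta-sD^0>0\})$, which gives (4).

For $M=E$, apply this case to the single tensor $\bar D_E$. For $M=LE$, apply it to each $D(\omega)$ and take expectations. Fubini's theorem applies by (1) and (17), and majorization is preserved. $\square$

### 5.3. Proofs of Theorem 3.2, Theorem 3.3 and Proposition 3.1

*Proof of Theorem 3.2*

Let $f$ be continuously differentiable on $(-1,\infty)$, with $f(0)=0$ and with $f'$ of constant sign on each side of zero. Tonelli's theorem gives
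$$
\int_0^\infty f'h_j\,ds=\mathbb E_\Omega f(x_j\vee0),\qquad\int_{-1}^0f'h_j\,ds=\mathbb E_\Omega f(x_j\wedge0). \tag{18}
$$
By (17) and (18), the integrals
$$
C_m^M=\int_{-1}^\infty(-s)^{m-1}\,\Xi_M(s)\,ds,\qquad m\le k, \tag{19}
$$
converge absolutely. Summing a finite geometric series in (2), we obtain
$$
F_M(z)-\sum_{m=1}^kz^mC_m^M=z^k\int_{-1}^\infty\frac{z(-s)^k}{1+zs}\,\Xi_M(s)\,ds. \tag{20}
$$
For $z\le1/2$ we have $z|s|/(1+zs)\le1$. Dominated convergence shows that (20) is $o(z^k)$. At $z=1$ it reads
$$
R_k^M=\int_{-1}^\infty\rho_k'(s)\,\Xi_M(s)\,ds. \tag{21}
$$

If $k$ is even, then $\rho_k'\ge0$. Integrating (3) and using (18) gives (5).

If $k$ is odd, then
$$
-R_k^M=\int_0^\infty|\rho_k'|\,\Xi_M\,ds+\int_{-1}^0|\rho_k'|\,(-\Xi_M)\,ds .
$$
Both integrands are positive semidefinite by (3). Use $\Xi_M\prec(h_j)_j$ in the first integral and $-\Xi_M\prec(-h_{N+1-j})_j$ in the second. Then (18) gives (6).

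For (c), put $g(y)=|||\operatorname{diag}(\rho_k(y_1),\dots,\rho_k(y_N))|||$. The norm of a diagonal matrix is invariant under permutations of its entries and monotone in their absolute values. Thus (5), (6) and the triangle inequality give $|||R_k^M|||\le c_k\mathbb E_\Omega g(x)$. This is (7) for the geometric means.

For the Euclidean mean, it remains to compare $\bar\xi$ with $\xi$. The derivative $\operatorname{sgn}(s)|s|^k/(1+s)$ of $|\rho_k|$ is increasing, so $g$ is convex and symmetric. Since $\bar\xi\prec\mathbb E_\Omega\lambda(\xi)$, we have
$$
g(\lambda(\bar\xi))\le g(\mathbb E_\Omega\lambda(\xi))\le\mathbb E_\Omega\, g(\lambda(\xi)). \qquad\square
$$

*Proof of Theorem 3.3*

For (a), take $\xi$ diagonal in an eigenbasis of $D^0$, with its eigenvalues in decreasing order. All the tensors commute. Hence $R_k^{LE}=R_k^{Aff}=\mathbb E_\Omega\rho_k(\xi)$ and $R_k^E=\rho_k(\bar\xi)$, as required.

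For (b), take $\xi$ and $D^0_\epsilon$ block diagonal, with one $2\times2$ block for each $j\le N/2$. Put $a=x_j$ and $b=x_{N+1-j}$, and let $c$ be the point of $[b,a]$ nearest to zero. The blocks are
$$
\begin{pmatrix}c&\gamma\\ \gamma&a+b-c\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&0\\0&\epsilon\end{pmatrix},\qquad\gamma=\sqrt{(a-c)(c-b)},
$$
respectively. The first has eigenvalues $a$ and $b$. If $N$ is odd, add a $1\times1$ block containing the middle eigenvalue, with target $1$. That block gives the middle entry of (6) exactly.

In a $2\times2$ block, $\Delta-sD^0_\epsilon\to\operatorname{diag}(c-s,0)$ as $\epsilon\downarrow0$. For $s\ne c$, its eigenprojections therefore tend to the coordinate projections. By Sylvester's law of inertia, it has $\mathbf 1(a>s)+\mathbf 1(b>s)$ positive eigenvalues. Consequently
$$
\{\Delta-sD^0_\epsilon>0\}\to\operatorname{diag}\big(\mathbf 1(c>s),\ \mathbf 1(a>s)+\mathbf 1(b>s)-\mathbf 1(c>s)\big).
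$$
The density (4) has norm at most one and vanishes outside $[b\wedge0,a\vee0]$. By (21) and dominated convergence in $(s,\omega)$, this block of $R_k^{LE}$ tends to
$$
\mathbb E_\Omega\operatorname{diag}\big(\rho_k(c),\ \rho_k(a)+\rho_k(b)-\rho_k(c)\big).
$$
By the choice of $c$, the two entries inside the expectation are $\rho_k(b\vee0)+\rho_k(a\wedge0)$ and $\rho_k(a\vee0)+\rho_k(b\wedge0)$. Since $\rho_k\le0$, their expectations are the negatives of entries $N+1-j$ and $j$ of (6). If the spectrum is nonrandom, so is $\xi$, and the three means coincide.

Finally, for even $k$, a nonrandom $\xi$ in part (a) gives equality in (7). For odd $k$, take the spectrum $(t,0,\dots,0,-t)$ in part (b). Then $\|R_k^M\|/\|\rho_k(\xi)\|$ tends to $1+|\rho_k(t)|/|\rho_k(-t)|$, which tends to $2$ as $t\downarrow0$. $\square$

*Proof of Proposition 3.1*

Start from $\log Y-\log D^0=\int_0^\infty[(D^0+uI)^{-1}-(Y+uI)^{-1}]\,du$. For symmetric $X$ with $\|X\|<1$, the Neumann series gives
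$$
\log\big((D^0)^{1/2}(I+X)(D^0)^{1/2}\big)-\log D^0=\sum_{l\ge1}(-1)^{l-1}\Phi_l(X). \tag{22}
$$
This identifies the coefficients for a single tensor, and hence for $M=E$. Taking expectations in (19) identifies them for $M=LE$.

For $M=Aff$, suppose first that $\xi$ is bounded. Let $\Gamma(z)$ be the affine-invariant mean of $I+z\xi$, so that $\bar D_{Aff}(z)=(D^0)^{1/2}\Gamma(z)(D^0)^{1/2}$. Theorem 3.1 with target $I$ shows that $\Gamma$ extends holomorphically to a neighborhood of zero. Write $\Gamma(z)^{-1}=\sum_mz^mK_m$. For small $z>0$, the barycentric equation reads
$$
0=\mathbb E_\Omega\log\big(\Gamma(z)^{-1}(I+z\xi)\big)=\mathbb E_\Omega\log\Big(I+\sum_{m\ge1}z^mY_m\Big).
$$
Its coefficient of $z^m$ gives (9). In particular $K_1=-\bar\xi$ and $K_2=\bar\xi^2+V/2$, so
$$
\Gamma(z)=I+z\bar\xi-\tfrac12z^2V+O(z^3). \tag{23}
$$
Substituting $X=\Gamma(z)-I$ in (22) proves the stated formulas.

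In general, replace $\xi$ by $\xi\,\mathbf 1(\|\xi\|\le n)$. This does not increase any $|h_j|$, so the $o(z^k)$ bound in (20) is uniform in $n$. As $n\to\infty$, the values $F_{Aff}(z)$ converge, by Sturm's contraction inequality. The proposed coefficients also converge, being polynomials in moments of order at most $k$. Uniqueness of the expansion completes the proof. $\square$

### 5.4. Proofs of Corollaries 3.1–3.3 and Proposition 3.2

*Proof of Corollary 3.1*

The first two bounds follow from (5) and (6). By (3), $\Xi_M$ vanishes outside $[-t,t]$ and $s\,\Xi_M(s)\ge0$. Equations (19) and (21) give
$$
-C_2^M=\int_{-t}^ts\,\Xi_M(s)\,ds,\qquad-R_k^M=\int_{-t}^t\frac{(-s)^{k-1}}{1+s}\,s\,\Xi_M(s)\,ds .
$$
Proposition 3.1 and (8) give $0\le-C_2^M\le\Phi_1(\mathbb E_\Omega\xi^2)$ for each mean. Bounding the scalar factor $(-s)^{k-1}/(1+s)$ proves (10).

For (b), if $-1<x\le1$, then $|\rho_k(x)|\le|\log(1+x)|$ and $\rho_k(x)\to0$. So $R_k^M\to0$ by (7) and dominated convergence. Conversely, (3), (18) and (19) give $\operatorname{tr}C_m^M=(-1)^{m-1}m^{-1}\mathbb E_\Omega\operatorname{tr}\xi^m$. If $\mathbb P_\Omega(\|\xi\|>1)>0$, this is unbounded along even $m$. $\square$

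*Proof of Corollary 3.2*

By affine invariance we may take $D^0=I$. Use the notation of Section 5.2. For $\operatorname{Im}w>0$, equation (14) and Lemma 5.1 place the phases of $\bar A_n(w)$ in $(-\frac12\arg w,\frac12\arg w)$. Thus $\operatorname{Im}(w^{1/2}\bar A_n(w))\ge0$, and the limit $G=\exp L$ satisfies $\operatorname{Im}G\ge0$.

In the variable $\zeta=1+w$,
$$
G=\zeta\exp\Big(\int_{a-1}^{b-1}\frac{\Xi(s)}{\zeta+s}\,ds\Big).
$$
Hence $G$ is holomorphic off $[1-b,1-a]$ and real symmetric on the rest of the real axis. By (23), $G=\zeta I+\bar\xi-V/(2\zeta)+O(\zeta^{-2})$ at infinity. For a real unit vector $v$, Nevanlinna's representation of holomorphic functions with nonnegative imaginary part therefore gives
$$
v^TGv=\zeta+v^T\bar\xi v-\int\frac{d\mu_v(s)}{\zeta+s},
$$
where $\mu_v$ is a positive measure on $[a-1,b-1]$ of mass $v^TVv/2$. At $\zeta=1$ we have $G=\bar D_{Aff}$, so
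$$
v^T(\bar D_E-\bar D_{Aff})v=\int\frac{d\mu_v(s)}{1+s}.
$$
Since $a\le1+s\le b$ and $V=\mathcal V$, the result follows. $\square$

*Proof of Corollary 3.3*

All constants below are uniform over $D^0\in\mathcal K$. Let $e=\sigma\varepsilon(\omega)$ be the vector of noise variables at one voxel. We first check that there is $\delta>0$ such that, on $\|e\|\le\delta$, the estimate is unique, is not truncated, and is a smooth function of $e$ with bounded derivatives up to order four.

This is clear for linear regression. For nonlinear regression, any symmetric matrix that fits at least as well as $D^0$ has fitted signals within $2\|e\|$ of the true ones. For small $e$ it therefore lies within $O(\|e\|)$ of $D^0$. At $e=0$, the Hessian of the criterion at $D^0$ is the positive definite form $X\mapsto2\sum_{\mathbf q}S_{\mathbf q}^2(\mathbf q^TX\mathbf q)^2$. The implicit function theorem and compactness give the claim.

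The event $\|e\|>\delta$ has probability smaller than any power of $\sigma$. The spectrum of $\xi(\omega)$ always lies in $[\kappa^2-1,\kappa^{-2}-1]$. Taylor's theorem therefore gives
$$
\xi(\omega)=\sigma\eta_1(\omega)+\sigma^2\eta_2(\omega)+\sigma^3\eta_3(\omega)+O(\sigma^4)\quad\text{in }L^q\text{ for every }q<\infty. \tag{24}
$$
Here $\eta_l(\omega)$ is a homogeneous polynomial of degree $l$ in $\varepsilon(\omega)$. The $\eta_1(\omega)$ are independent centered copies of $\eta$, and $\mathbb E\eta_2(\omega)=\beta$. On the above spectral interval, $|\rho_3(x)|$ is at most a constant times $x^4$. So (7) gives $\mathbb E\|R_3^M\|=O(\sigma^4)$, uniformly in the weights.

By Proposition 3.1, for $m\le3$,
$$
C_m^M=\sum_{\omega_1,\dots,\omega_m}p_{\omega_1}\cdots p_{\omega_m}\,\Pi_m^M\big(\xi(\omega_1),\dots,\xi(\omega_m)\big),
$$
where $\Pi_m^M$ is a homogeneous polynomial of degree $m$. Its coefficients are bounded over $\mathcal K$ and do not depend on $\Omega$ or the weights.

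Substitute (24) into $C_1^M+C_2^M+C_3^M$. The terms of orders $\sigma$ and $\sigma^3$ are odd in the Gaussian noise and have mean zero. By Hölder's inequality, those of order $\sigma^4$ and higher contribute $O(\sigma^4)$, uniformly because the weights sum to one. The term of order $\sigma^2$ has mean $\Phi_1(\beta)$ plus the mean of $C_2^M$ evaluated at $\eta_1$. With $\bar\eta=\sum_\omega p_\omega\eta_1(\omega)$, independence gives
$$
\mathbb E\Phi_2(\bar\eta)=r_\Omega\mathbb E\Phi_2(\eta),\qquad\mathbb E\sum_\omega p_\omega(\eta_1(\omega)-\bar\eta)^2=(1-r_\Omega)\mathbb E\eta^2 .
$$
By Proposition 3.1, the latter mean is $-Q_M$. $\square$

*Proof of Proposition 3.2*

The six unit directions satisfy $(\mathbf q_i^T\mathbf q_j)^2=1/5$ for $i\ne j$. Thus $J_i=(5\mathbf q_i\mathbf q_i^T-I)/4$ satisfies $\mathbf q_j^TJ_i\mathbf q_j=\delta_{ij}$. The regression model is saturated, so the estimate is $-\sum_i(\log\bar S_i)J_i$, where $\bar S_i$ is the average of the two signals in direction $\mathbf q_i$.

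Write $S_i=S_{\mathbf q_i}$. Then $\bar S_i=S_i+\sigma g_i+\sigma^2y_i/(2S_i)+O(\sigma^3)$, where the $g_i$ are independent $N(0,\frac12)$ variables and $\mathbb Ey_i=1$. It follows that
$$
D_1=-\sum_iS_i^{-1}g_iJ_i,\qquad\mathbb ED_2=-\frac14\sum_iS_i^{-2}J_i .
$$

We have $S_1^{-2}=e^{2\lambda}$, whereas $S_i^{-2}=e^{2(\lambda+1)/5}$ for $i>1$. By (8), the directions $i>1$ contribute $o(e^{2\lambda})$ to each term of $\mathcal B_M$. The matrix
$$
(D^0)^{-1/2}J_1(D^0)^{-1/2}=\operatorname{diag}(1/\lambda,-1,-1)
$$
commutes with $D^0$ and tends to $-P$, where $P=\operatorname{diag}(0,1,1)$. Hence each of
$$
e^{-2\lambda}\Phi_1(\beta),\qquad e^{-2\lambda}\,\mathbb E\Phi_2(\eta),\qquad\tfrac12e^{-2\lambda}\Phi_1(\mathbb E\eta^2)
$$
tends to $P/4$. Therefore $e^{-2\lambda}\mathcal B_E\to(1-r_\Omega)P/4\neq0$, while $e^{-2\lambda}\mathcal B_{LE}$ and $e^{-2\lambda}\mathcal B_{Aff}$ tend to zero. $\square$
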